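# The Price of Sequential Update in Heterogeneous-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous-Agent Mirror Learning (HAML) replaces the maximisation over joint actions in policy iteration by a sequence of single-agent updates. At a fixed discount factor, joint policy iteration is strongly polynomial and converges geometrically. We prove that no HAML algorithm retains either property. There are cooperative Markov games with two agents, two actions per agent and $O(m)$ states in which every HAML algorithm, under every update order, keeps a nearly minimal return for $2^m-1$ iterations, although every equilibrium it can converge to is nearly optimal. Predicting whether the limit is good or bad is PSPACE-hard. The lower bound also covers independent policy gradient with arbitrary step sizes and alternating best responses. From a worst-case initial policy, it survives reward perturbations of constant size. These results follow from a simulation theorem, by which a game can force any sequence of unilateral improvements to execute a prescribed program. Finally, we show that recalling previously found joint actions removes the obstruction. The resulting algorithm improves monotonically and reaches an exact Nash equilibrium, and its smoothed complexity is polynomial in the number of agents.

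## 1 Introduction

A cooperative Markov game is a Markov decision process (MDP) whose action is divided among several agents. Policy iteration over joint actions solves it in few iterations. At a fixed discount factor the error falls geometrically, and the number of iterations to the exact optimum is nearly linear in the number of state-action pairs (Ye, 2011; Hansen et al., 2013). The drawback is that every iteration searches the joint action space.

The *sequential update scheme* avoids this search. Agents revise their policies in turn against a common critic, each taking account of the revisions already made (Bertsekas, 2019; Kuba et al., 2022). Zhong et al. (2024) develop the scheme into the HAML framework, which contains HATRPO, HAPPO, HAA2C, HADDPG and HATD3. Their main theorem states that all its members improve monotonically and approach Nash equilibria (NE). Their experiments find that a sequential iteration costs little extra time.

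This leaves open how many iterations are lost, and whether a good choice of drift, trust region or agent order can recover them. With two agents and two actions each, a greedy sweep examines three of the four joint actions, so one might expect a small loss. We show that the loss is exponential for the whole framework, even in this smallest case and at any fixed discount factor.

- **Convergence.** Every HAML algorithm needs $2^{\Omega(|\mathcal S|)}$ iterations in the worst case to reach an NE. It needs $\varepsilon^{-\Omega(1)}$ iterations to reach an $\varepsilon$-NE on games with only $O(\log(1/\varepsilon))$ states (Theorem 4).
- **Equilibrium selection.** It is PSPACE-hard to decide whether HAML ends with a nearly maximal or a nearly minimal return (Theorem 6). The optimum of the same game is computable in polynomial time.
- **Robustness.** Exponentially long runs exist for every reward function in a ball of constant radius (Theorem 7).
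- **A remedy.** Starting each sweep from the best previously found joint action gives polynomial bounds without searching the joint action space (Theorem 8).

## 2 Preliminaries

### 2.1 Problem Formulation and Notations

We consider a finite cooperative Markov game with $n$ agents, states $\mathcal S$, joint actions $\boldsymbol{\mathcal A}=\prod_i\mathcal A^i$, reward $r\in[-1,1]$, transition kernel $P$, discount factor $\gamma$ and positive initial distribution $d$. A joint policy $\boldsymbol\pi$ is a product of stationary policies $\pi^i$. Its value functions are $V_{\boldsymbol\pi}$ and $Q_{\boldsymbol\pi}$. Its return is $J(\boldsymbol\pi)=\mathbb E_{s\sim d}V_{\boldsymbol\pi}(s)$, and its normalised return is $\bar J=(1-\gamma)J\in[-1,1]$. Let
$$\mathrm{Gap}(\boldsymbol\pi)=\max_i\max_{\hat\pi^i}J(\hat\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi).$$
The policy is an $\varepsilon$-NE if its gap is at most $\varepsilon$, and an NE if its gap is zero.

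We extend $Q_{\boldsymbol\pi}(s,\cdot)$ to mixed actions by expectation. The *regret* of agent $i$ at $s$ is
$$\max_{a^i}Q_{\boldsymbol\pi}\big(s,a^i,\boldsymbol\pi^{-i}(s)\big)-V_{\boldsymbol\pi}(s).$$
By the performance difference lemma, the gap is at least $d(s)$ times this regret, and it vanishes if all regrets vanish.

In the lower bounds, $\gamma\in(0,1)$ is any fixed rational number, and constants may depend on it. A *binary game* has two agents, each with actions $\{+1,-1\}$.

### 2.2 Sequential Update and Unilateral Runs

Our lower bounds use only the following property of an algorithm.

**Definition 1.** In a two-agent game, $\boldsymbol\pi_0,\boldsymbol\pi_1,\dots$ is a *unilateral run* if, for every $k$ and $s$, both agents $i$ satisfy
$$Q_{\boldsymbol\pi_k}\big(s,\pi^i_{k+1}(s),q\big)\ \ge\ Q_{\boldsymbol\pi_k}\big(s,\pi^i_k(s),q\big).\tag{1}$$
For one of the agents, $q$ is the partner's old mixed action at $s$. For the other, it is either the partner's old or its new mixed action.

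HAML produces unilateral runs. The difference between the two sides of (1) is the expected multi-agent advantage at $s$. A HAML agent maximises a positively weighted sum, over states, of this advantage minus a non-negative drift. If the advantage were negative at some state, restoring the old policy there would raise the objective. This is the argument by which Zhong et al. (2024) obtain monotonicity. As in their proof, we take neighbourhoods to be closed under such restoration, which holds for all their instances. The same argument applies to their trust region procedure HATRL.

The *greedy sequential update* is the instance with no drift and no constraint, in which ties are resolved in favour of the current choice. It is the agent-by-agent policy iteration of Bertsekas (2019, 2020).

Definition 1 also covers simultaneous projected, softmax and natural policy gradient in tabular binary games, with exact gradients and no regularisation. Each of these methods moves probability towards the agent's better action. The step sizes may depend on the state, the iteration and the game.

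## 3 Our Results

We first state the simulation theorem, then derive the lower bounds from it, and finally present the remedy.

### 3.1 Programming the Sequential Update

**Definition 2.** A *switching program* has $N$ *switches* arranged in a forest. Parents are numbered before their children, and switch $1$ is an isolated root called the *prize*. Each switch $v$ has a *status* $\zeta_v\in\{\pm1\}$ and is *pending* if $\zeta_v=-1$. *Firing* $v$ negates the status of $v$ and of all its descendants.

The program specifies an initial status vector $\zeta^0$ and a Boolean circuit with outputs $E_1,\dots,E_N$. On any input $\zeta$, at most one output is true, and $E_v(\zeta)$ can be true only if $v$ is pending. The program fires the indicated switch until none is indicated. Its *size* is $N$ plus the number of gates.

Every firing increases $\zeta$ lexicographically, so the program halts. Write $\zeta^0,\dots,\zeta^T$ for its trajectory and $v_t$ for the switch fired from $\zeta^t$; there is no $v_T$. The *position* of $v$ is $x_v=\zeta_v\zeta_{\mathrm{parent}(v)}$, with $x_v=\zeta_v$ for a root. Firing $v$ changes the position of $v$ alone.

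**Theorem 3 (Simulation).** From a switching program of size $L$, one can construct in polynomial time a binary game with $O(L)$ states, among them one for each switch, together with a set $B_0$ of initial policies. The set $B_0$ contains both deterministic and fully mixed policies. For every unilateral run starting in $B_0$, there are integers $t(k)\le T$, with $t(0)=0$ and $t(k+1)-t(k)\in\{0,1\}$, such that:

1. At every switch $w\ne v_{t(k)}$, each agent plays $x_w^{t(k)}$ under $\boldsymbol\pi_k$ with probability at least $0.99$.
2. If $t(k)<T$, then $\mathrm{Gap}(\boldsymbol\pi_k)\ge2^{-O(L)}$.
3. Unless $v_{t(k)}=1$, we have $x_1^{t(k)}\,\bar J(\boldsymbol\pi_k)\ge0.9$.

The proof is in Appendices A and B. Each switch is a coordination game. Its two agreements are worth plus and minus the value of its parent, and disagreement is worth almost exactly as much as the worse agreement. A tiny signal therefore decides whether the agents can cross from the worse agreement to the better one, and crossing produces a large change in value. This amplification offsets the contraction caused by discounting.

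Mixed policies make the construction harder. Probability left behind after one crossing can help the agents make the next one early, and such errors can grow. We add *trigger* states that release a switch only when the previous crossing is complete to a fixed tolerance.

### 3.2 Exponential Convergence Time

**Theorem 4.** For every $m$ there is a binary game with $O(m)$ states in which every unilateral run starting in $B_0$ has the following properties.

1. For all $k<2^m-1$, we have $\bar J(\boldsymbol\pi_k)\le-0.9$ and $\mathrm{Gap}(\boldsymbol\pi_k)\ge2^{-O(m)}$.
2. Every limit point that is an NE has $\bar J\ge0.9$.

The proofs of this theorem and of the next three results are in Appendix C. Taking $m$ to be a small multiple of $\log(1/\varepsilon)$ shows that an $\varepsilon$-NE requires $\varepsilon^{-\Omega(1)}$ iterations. Joint policy iteration is $\varepsilon$-optimal on the same game after $O(\log(1/\varepsilon))$ iterations. For the greedy update the bound $2^{\Omega(|\mathcal S|)}$ is tight up to the constant in the exponent, because there are only $4^{|\mathcal S|}$ deterministic policies.

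Letting an agent optimise fully in its turn does not help. Moreover, the greedy update needs no special initial policy.

**Corollary 5.**

(a) Theorem 4 also holds if each iteration replaces one agent's policy by an exact best response.

(b) There is a binary game with $O(m)$ states in which the greedy sequential update, started from the uniform policy and using any orders, has $\mathrm{Gap}(\boldsymbol\pi_k)\ge2^{-O(m)}$ for $1\le k\le2^m$.

### 3.3 Which Equilibrium Is Reached

**Theorem 6.** For every language in PSPACE there is a polynomial-time map from inputs to binary games and initial sets $B_0$ with the following property. In every unilateral run starting in $B_0$:

1. If the input is in the language, every limit point that is an NE has $\bar J\ge0.9$.
2. Otherwise, every iterate has $\bar J\le-0.9$.

In particular, for the greedy sequential update with a fixed order, deciding whether the final return is positive is PSPACE-complete.

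One reduction thus serves every HAML algorithm that converges to equilibria, and the outcome does not depend on the random orders drawn.

### 3.4 Perturbed Rewards

The construction relies on near-ties between actions, which noise might be expected to destroy. However, further coordination states can cancel the noise.

**Theorem 7.** Let $\sigma=\gamma/30000$. For every $m$ there is a binary game with $O(m^2)$ states such that, after each reward is changed arbitrarily by at most $\sigma$, the conclusions of Theorem 4 hold from some deterministic initial policy.

The initial policy depends on the perturbation. This is the usual convention in the smoothed analysis of local search, and the upper bound below holds under the same convention.

### 3.5 Sequential Update with Recall

In the hard games, the agents rediscover the same joint actions exponentially many times. The following algorithm stores them.

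> **Algorithm 1: Sequential Update with Recall**
>
> **Input:** a deterministic policy $\boldsymbol\pi_0$ and a capacity $H$. Set $\mathcal M(s)=\{\boldsymbol\pi_0(s)\}$ for every $s$.
>
> **For** $k=0,1,\dots$:
>
> 1. Compute $V_{\boldsymbol\pi_k}$.
> 2. At each $s$, let $\boldsymbol a$ maximise $Q_{\boldsymbol\pi_k}(s,\cdot)$ over $\mathcal M(s)$, preferring $\boldsymbol\pi_k(s)$ in a tie.
> 3. At each $s$, visit the agents in any order. Replace $a^i$ by a best action against $\boldsymbol a^{-i}$ whenever that is strictly better, and add each resulting joint action to $\mathcal M(s)$. Set $\boldsymbol\pi_{k+1}(s)=\boldsymbol a$.
> 4. Stop if $\boldsymbol\pi_{k+1}=\boldsymbol\pi_k$. If at least $H$ joint actions have been added in total since the last reset, reset every $\mathcal M(s)$ to $\{\boldsymbol\pi_{k+1}(s)\}$.

Step 2 may change several agents' actions together, so it falls outside Definition 1. Let $A=\max_i|\mathcal A^i|$ and $\ell=\frac1{1-\gamma}\log\frac{2|\mathcal S|}{1-\gamma}$.

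**Theorem 8.** For any number of agents, Algorithm 1 improves the value of every state monotonically and stops at an exact NE.

(a) With $H=\infty$, it takes $O(|\mathcal S|^2|\boldsymbol{\mathcal A}|^2\ell)$ iterations.

(b) With $H=2n|\mathcal S|$, each iteration evaluates $O(nA|\mathcal S|)$ state-action pairs. Suppose the rewards $r(s,\boldsymbol a)\in[-1,1]$ are independent and have densities at most $\phi$. Then, with probability at least $1-p$, it takes
$$O\!\left(\frac{n^4|\mathcal S|^4A^2\phi\,\ell}{p\,(1-\gamma)}\right)$$
iterations, simultaneously for all initial policies and orders.

The proof is in Appendix D. In a binary game the capacity in (b) is never reached. Both versions therefore stop after $O(|\mathcal S|^2\ell)$ iterations on all our hard games.

## 4 Related Work

Bertsekas (2019, 2020) proved that agent-by-agent policy iteration terminates at an agent-by-agent optimal policy. Kuba et al. (2022) and Zhong et al. (2024) developed the trust region and mirror learning versions. Bounds polynomial in $1/\varepsilon$ are known for independent gradient methods (Leonardos et al., 2022; Ding et al., 2022; Alatur et al., 2024), coordinate ascent (Song et al., 2022) and sequential trust region updates (Le and Ta, 2026). For a single agent, growing step sizes give geometric convergence (Xiao, 2022). Theorem 4 shows that no unilateral method for two agents has a bound polynomial in $|\mathcal S|$ and $\log(1/\varepsilon)$.

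Our counter uses the pattern of Klee and Minty (1972). Melekopoglou and Condon (1994) gave exponential examples for policy iteration that updates one state at a time. Littman et al. (1995) observed that this slowness occurs at any discount factor. Those bounds depend on a poor choice of the state to update, whereas our algorithms may update all states and the game imposes the schedule. Howard's all-state rule can also be exponential (Fearnley, 2010; Hollanders et al., 2012; Zhong and Ye, 2026), and Christ and Yannakakis (2023) gave smoothed lower bounds for it. Such bounds cannot hold at a fixed discount factor.

Local search and best-response dynamics are known to have exponentially long paths and PSPACE-hard outcomes (Schäffer and Yannakakis, 1991; Fabrikant et al., 2004). In those results the number of agents grows and the payoff table is exponentially large. Our games are given by explicit tables. Adler et al. (2014) and Fearnley and Savani (2015) proved PSPACE-completeness results for simplex pivoting rules, and encoding a computation in a pivoting rule is an idea from that work. Exponential bounds are also known for particular learning rules, including softmax policy gradient (Li et al., 2023) and fictitious play (Panageas et al., 2023). To our knowledge, it is new that a two-agent game at a fixed discount factor can enforce an arbitrary pivoting rule on every unilateral run.

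Algorithm 1 is a form of column generation (Dantzig and Wolfe, 1960). Its smoothed analysis follows the union-bound approach to local search, as in Etscheid and Röglin (2017).

## 5 Conclusion

Dividing a four-action choice between two agents makes policy iteration exponentially slow and its outcome PSPACE-hard to predict. No drift, trust region or update order prevents this, while recalling joint actions restores polynomial bounds.

The lower bounds concern exact advantages. The Nash gaps in the hard runs become exponentially small, so they are consistent with the known bounds polynomial in $1/\varepsilon$. We have not treated entropy regularisation, momentum or sampling noise. It also remains open whether Theorem 7 holds for an initial policy chosen before the perturbation.

## Appendix A. From Networks to Markov Games

A *network* is a finite set of nodes. For each joint action $\boldsymbol a\in\{\pm1\}^2$, node $v$ has an affine *score*
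$$f_v(\boldsymbol a;z)=b_{v,\boldsymbol a}+\sum_w c_{v,\boldsymbol a,w}\,z_w.$$
The coefficients may have either sign. Put $D_{vw}=\max_{\boldsymbol a}|c_{v,\boldsymbol a,w}|$. Given positive *scales* $\lambda_v$, the *row sum* of $v$ is $\sum_wD_{vw}\lambda_v/\lambda_w$. The scales are *admissible* if all row sums are at most $\gamma/200$ and all $|\lambda_vb_{v,\boldsymbol a}|\le1$.

**Lemma 9.** A network with admissible scales and a designated node $1$ yields a binary game with two states $v,v^\circ$ per node. For every joint policy, the *node values* $z_v=(V_{\boldsymbol\pi}(v)-V_{\boldsymbol\pi}(v^\circ))/\lambda_v$ satisfy
$$Q_{\boldsymbol\pi}(v,\boldsymbol a)=V_{\boldsymbol\pi}(v^\circ)+\lambda_vf_v(\boldsymbol a;z),\qquad z_v=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi(v)}f_v(\boldsymbol a;z).\tag{2}$$
At every time the state is $1$ with probability at least $0.99$, and $d(s)\ge0.01/|\mathcal S|$ for all $s$.

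**Proof.** Set $r(v,\boldsymbol a)=\lambda_vb_{v,\boldsymbol a}$ and $r(v^\circ,\cdot)=0$. From $(v,\boldsymbol a)$, move to $w$ and to $w^\circ$ with respective probabilities
$$\frac{\lambda_v(D_{vw}+c_{v,\boldsymbol a,w})}{\gamma\lambda_w}\qquad\text{and}\qquad\frac{\lambda_v(D_{vw}-c_{v,\boldsymbol a,w})}{\gamma\lambda_w}.$$
From $v^\circ$, use the same formulas with $c=0$. In both cases the remaining probability is the same and is at least $0.99$. Add it to the transition to state $1$. Subtracting the two Bellman equations gives (2). Finally, let $d$ put mass $0.99$ on state $1$ and spread the rest uniformly. ∎

By (2), agents compare actions through their scores. In Appendix B, regrets are measured in scores.

## Appendix B. Proof of Theorem 3

### B.1 The Network

Push the negations of the circuit to its inputs, and replace each output $E_v$ by
$$E_v\wedge\bigwedge_w\big([\zeta_w=+1]\vee[\zeta_w=-1]\big).$$
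This gives a circuit of $O(L)$ binary AND and OR gates over literals, computing the same functions. The network has a node for each switch, a node for each gate, and a *trigger* node for each switch. From now on $L\ge3N+1$ denotes the number of nodes. Set
$$\rho=\frac{\gamma}{2000},\quad\kappa=\frac\rho N,\quad K=\frac{100}{\kappa},\quad M=2^L,\quad\Lambda=KM\rho^{-L-1},$$
$$\Delta_w=10^{w-N}\Lambda^{-2},\quad\tau=25KM\Lambda^{-2},\quad\delta=\Lambda^{-3},\quad\eta=\Lambda^{-4},\quad\xi=\delta\eta.$$
We have $\Lambda=2^{O(L)}$ and $\Lambda\ge10^{6+N}KM$. Hence
$$KMN\tau\le10^{-6},\qquad KMN\eta\le10^{-6}\delta,\qquad\xi\le\delta\tau,\qquad\Delta_w\ge1000\delta.\tag{3}$$

Write $z_v$ for the value of switch $v$, $y_v$ for the value of its trigger, and $h_v$ for the value of its output gate. Let $p_v=z_{\mathrm{parent}(v)}$, with $p_v=1$ for a root. Define
$$e_v=\sum_{w\le v}\Delta_w(2y_w-1),\qquad G_v=\delta+Kh_v+\kappa\sum_{w\ne v}y_w.$$
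Switches and triggers have the following scores.

| Node | $(+1,+1)$ | Disagreement | $(-1,-1)$ |
|---|---|---|---|
| Switch $v$ | $p_v$ | $-1+e_v$ | $-p_v$ |
| Trigger $v$ | $1+2G_v$ | $G_v$ | $0$ |

The literal $[\zeta_w=\pm1]$ has value $\pm z_w-1$. Every score of an AND gate is the sum of its two input values. The score of an OR gate is its first input value if agent 1 plays $+1$, and its second input value otherwise.

List the switches in order, followed by the gates with inputs before outputs. Give the $j$th node the scale $0.95\rho^{j-1}$, and give all triggers the smallest scale $\lambda_{\min}=\rho^L/K$. Switches and gates have row sums at most $2\rho$. Triggers have row sums at most $2\rho+2\kappa N=4\rho$. All rewards have absolute value at most $0.96$. Thus Lemma 9 applies.

For use in Theorem 7, **we allow every score in this appendix to differ from its formula by at most $\xi$.** The notation $a=b\pm c$ means $|a-b|\le c$.

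### B.2 Bounds for Arbitrary Policies

Unfold output $v$ into a formula, which has at most $M$ vertices. A *certificate* is a subtree that contains the root, both children of each of its AND gates, and one child of each of its OR gates. The output is true exactly when some certificate has only true literals. Every certificate contains a literal of every switch.

Let $\hat h_v$ be the largest sum of literal values in a certificate, and let $Z=\max_w|z_w|$, the maximum being over switches. Induction over the formula gives
$$h_v\le\hat h_v+M\xi,\qquad|h_v|\le M(Z+1).\tag{4}$$
If all regrets at gates are at most $\xi$, it also gives
$$h_v\ge\hat h_v-2M\xi.\tag{5}$$

Let $\mu_w$ be the probability of disagreement at switch $w$. Let $\alpha_w,\beta_w$ be the agents' probabilities of $+1$ at trigger $w$. Put $e_w^-=\max(0,-e_w)$, and call $w$ *blocked* if $h_w\le-1/4$.

**Lemma 10.** For every joint policy and every switch $w$:

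(a) $|e_w|\le\tau$, $|z_w|\le1+2N\tau$, $|G_w|\le3KM$ and $y_w\le2$.

(b) $|z_w|\le\max(1,|p_w|)+\mu_we_w^-+\xi$.

(c) If $w$ is blocked, then at its trigger the action $-1$ beats $+1$ by at least $1$ against either action of the partner, and $y_w\le\xi-K(\alpha_w+\beta_w)/6$.

**Proof.** Let $Y=\max_w|y_w|$ and $E=\max_w|e_w|$, so that $E\le\frac{10}9\Lambda^{-2}(1+2Y)$. By (2),
$$|z_w|\le(1-\mu_w)|p_w|+\mu_w|1-e_w|+\xi.\tag{6}$$
Iterating from the roots gives $Z\le1+N(E+\xi)$. By (4),
$$Y\le1+\xi+2\big(\delta+KM(Z+1)+\rho Y\big)\le5KM+Y/2.$$
Thus $Y\le10KM$. The first three bounds of (a) follow, and (6) then gives (b).

Every literal has value at most $2N\tau$, so $Kh_w\le3\cdot10^{-6}$ by (3) and (4). With $Y^+=\max(0,\max_wy_w)$, we obtain
$$Y^+\le1+\xi+2(\delta+3\cdot10^{-6}+\rho Y^+),$$
and hence $Y^+\le2$.

If $w$ is blocked, then $G_w\le\delta-K/4+2\rho\le-K/5$. Against a partner who plays $+1$ with probability $q$, the gain of $+1$ over $-1$ at the trigger is $q+G_w\pm2\xi$. Also, $y_w=\alpha_w\beta_w+(\alpha_w+\beta_w)G_w\pm\xi$. These formulas give (c). ∎

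### B.3 Only One Switch Can Move

A node *rests at* $x$ if each agent plays $x$ there with probability at least $1-\delta$. It is *locked at* $x$ if, for each agent, $x$ beats $-x$ by at least $\delta$ against every mixed action of the partner that puts at least $1-\delta$ on $x$.

Let $B_t$ be the set of policies in which every switch $w$ rests at $x_w^t$ and every trigger rests at $-1$. Let $R_t$ be defined in the same way, except that switch $v_t$ and its trigger are unrestricted. Policies at all other states are unrestricted. Put $R_T=B_T$ and $B_{T+1}=\emptyset$.

Write $v=v_t$. Suppose that at every switch $w\ne v$, each agent plays $x_w^t$ with probability at least $1-q$, where $q\in\{\delta,\eta\}$. Then $z_w=x_w^tp_w\pm5q$ by Lemma 10(a). Since $\zeta_v^t=-1$, it follows that
$$\zeta_w^tz_w=\begin{cases}-z_v\pm5Nq&\text{if }w\text{ is }v\text{ or a descendant of }v,\\ 1\pm5Nq&\text{otherwise.}\end{cases}\tag{7}$$

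**Lemma 11.** If $\boldsymbol\pi\in R_t\setminus B_{t+1}$, then for every $u\ne v_t$, switch $u$ is locked at $x_u^t$ and its trigger is locked at $-1$.

**Proof.** Put $\omega=N(2\delta\tau+\xi)$. By (3), $KM(\omega+\xi)\le\delta$.

*Step 1 (blocked switches).* If $|z_v|\le1/2$, every certificate contains a literal of value at most $-1/2$. Its other literals have values at most $2N\tau$, so all switches are blocked by (4).

Otherwise, by (7), the sign vector of $z$ is $\zeta^t$ when $z_v<-1/2$ and $\zeta^{t+1}$ when $z_v>1/2$. For $t=T$ it is $\zeta^T$. If $E_u$ is false on the sign vector, each of its certificates contains a literal of value at most $-1$, so $u$ is blocked.

A switch $u\ne v$ can therefore be unblocked only if $z_v>1/2$ and $u=v_{t+1}$. In that case all other switches, including $v$, are blocked.

*Step 2 (triggers).* We show that every trigger $u\ne v$ is locked and has $y_u\le\xi$. For blocked $u$, this is Lemma 10(c).

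In the remaining case, $z_v>1/2$ and the disagreement score is negative, so $|z_v|\le\max(1,|p_v|)+\xi$. All other switches have $\mu_w\le2\delta$. Lemma 10(b) therefore gives $Z\le1+\omega$. Every certificate contains a literal of $v$, so (4) gives $Kh_u\le K(z_v-1)+\delta$. Applying Lemma 10(c) to the other triggers,
$$G_u\le3\delta+K(z_v-1)-\tfrac{100}6(\alpha_v+\beta_v).\tag{8}$$
Since $\boldsymbol\pi\notin B_{t+1}$, one of two cases holds.

- Switch $v$ does not rest at $x_v^{t+1}$. Agreement on $x_v^{t+1}$ scores at most $1+\omega+\xi$, and the other scores are negative. Hence $z_v\le1-\delta/2$.
- Trigger $v$ does not rest at $-1$. Then $\alpha_v+\beta_v>\delta$, while $K(z_v-1)\le K\omega\le\delta$.

In either case (8) gives $G_u\le-5\delta$. The gain of $+1$ at trigger $u$ is then at most $\delta-5\delta+2\xi\le-\delta$. Since $\alpha_u,\beta_u\le\delta$, we also have $y_u\le\xi$.

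*Step 3 (switches).* Fix $u\ne v$. In $e_u$, each term with $w\ne v$ is at most $-0.9\Delta_w$. The term with $w=v$, if present, is at most $3\Delta_v\le0.3\Delta_u$. Thus $e_u\le-\Delta_u/2$. If $v<u$, then also $e_u-e_v\le-\Delta_u/2$. Together, these give
$$e_u+\mathbf 1[v<u]\,e_v^-\le-\Delta_u/2,$$
where the indicator is zero for $t=T$. Applying Lemma 10(b) along the ancestors of $u$ gives
$$|p_u|\le1+\omega+\mathbf 1[v<u]\,e_v^-.$$
The disagreement score minus either agreement score is therefore at most $\omega-\Delta_u/2\le-499\delta$, up to the permitted errors. Against a partner who deviates with probability at most $\delta$, the gain from leaving $x_u^t$ is at most
$$-499\delta(1-\delta)+3\delta+2\xi\le-\delta.\qquad∎$$

### B.4 There Is No Early Equilibrium

**Lemma 12.** If $t<T$ and $\boldsymbol\pi\in R_t\setminus B_{t+1}$, some regret exceeds $\xi$.

**Proof.** Suppose all regrets are at most $\xi$. At each node locked by Lemma 11, each agent then deviates with probability at most $\xi/\delta=\eta$. So (7) holds with $q=\eta$. By Lemma 10(a),
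$$y_w\ge-7KM\eta\ge-10^{-5}\delta\qquad(w\ne v).\tag{9}$$
Put $\theta=6N\eta$. At switch $v$, agreement on the new position $x_v^{t+1}$ scores $1\pm\theta$, and agreement on the old position scores $-1\pm\theta$. Let $q_1,q_2$ be the agents' probabilities of the new position. Agent 1's gain from the new position over the old one is
$$g=q_2(2-e_v)+(1-q_2)e_v\pm2\theta,$$
and its regret is at least $(1-q_1)g$. The same holds with the agents exchanged.

*Case 1: some $q_i>1/2$, say $q_2$.* Then $g\ge1/2$, so $q_1\ge1-2\xi$. By symmetry, $q_2\ge1-2\xi$. Hence $z_v>1/2$, and $v$ is blocked by Step 1 of Lemma 11. Lemma 10(c) gives $\alpha_v,\beta_v\le\xi$. Thus $\boldsymbol\pi\in B_{t+1}$, a contradiction.

*Case 2: $q_1,q_2\le1/2$.* Then $e_v-2\theta\le g\le2\xi$, so $e_v\le3\theta$. The value $z_v$ equals agent 1's score for the old position plus $q_1g$. Therefore
$$z_v\le-1+q_2e_v+\theta+\xi\le-1+3\theta.$$
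By (7), every literal that is true at $\zeta^t$ has value at least $-4\theta$. Since $E_v(\zeta^t)$ is true, (5) gives $h_v\ge-5M\theta$. By (3) and (9), $G_v\ge\delta/2$.

The action $+1$ thus gains at least $\delta/4$ at trigger $v$. It follows that $\alpha_v,\beta_v\ge1-4\eta$ and $y_v\ge0.9$. Using (9) again,
$$e_v\ge0.8\Delta_v-1.1\sum_{w<v}\Delta_w\ge\Delta_v/2>3\theta,$$
a contradiction. ∎

### B.5 Completing the Proof

Set $t(0)=0$. Let $t(k+1)=t(k)+1$ if $\boldsymbol\pi_{k+1}\in B_{t(k)+1}$, and let $t(k+1)=t(k)$ otherwise. We claim that $\boldsymbol\pi_k\in R_{t(k)}\setminus B_{t(k)+1}$ for all $k$. This holds for $k=0$, because consecutive sets $B_t$ are disjoint.

Suppose it holds for $k$, and consider a resting node locked by Lemma 11. By (1), the agent that compares against the partner's old action cannot reduce its probability of the resting action. Both its old and its new mixed action therefore put at least $1-\delta$ on that action. So the other agent cannot reduce its probability either. Hence $\boldsymbol\pi_{k+1}\in R_{t(k)}$. If this policy lies in $B_{t(k)+1}$, it lies in $R_{t(k)+1}\setminus B_{t(k)+2}$. This proves the claim, and with it part 1.

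For part 2, Lemmas 9 and 12 give
$$\mathrm{Gap}(\boldsymbol\pi_k)\ge0.01\,\lambda_{\min}\,\xi/|\mathcal S|=2^{-O(L)}.$$

For part 3, suppose the prize rests at $x$. Then $x$ times its expected reward is at least $0.94$, and the prize state is occupied with probability at least $0.99$. Hence $x\bar J\ge0.99\cdot0.94-0.01\ge0.9$.

All numbers in the game have $O(L)$ bits, so the construction takes polynomial time. ∎

The gap is continuous in the policy. Part 2 therefore also shows that **if a run has an NE as a limit point, then $t(k)=T$ for all large $k$.**

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

Take the prize and a path of $m$ switches, all initially pending. Fire the deepest pending switch of the path. If there is none, fire the prize if it is pending. This rule has a circuit of size $O(m)$.

Read the statuses $-1,+1$ as digits $0,1$, with the root of the path most significant. Each firing on the path adds one to this number. Thus $T=2^m$, and the prize is fired last. For $k<2^m-1$ we have $t(k)\le T-2$, so Theorem 3 gives part 1. If the run has an NE as a limit point, then eventually $t(k)=T$ and $\bar J\ge0.9$. ∎

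### C.2 Proof of Corollary 5

(a) Since $d$ is positive, a best response is optimal from every state of the agent's MDP. It can be reached by single-agent policy iteration followed by one move between optimal policies. All these steps satisfy (1), so the sequence of best responses refines to a unilateral run. Passing from $B_t$ to $B_{t+1}$ requires both agents to change their policies. Hence $t$ increases at most once in any one agent's turn, and the proof of Theorem 4 applies.

(b) Take the network of Appendix C.1 and multiply all scales by $\rho/20$. Add a node $o$ of scale $1$, with score $0$ if agent 1 plays $+1$ and score $-1$ otherwise. To the scores of each switch and trigger $v$, add $j\rho z_o/(2\lambda_v)$. Here $j\in\{0,1,2\}$ counts the agents that deviate from the action prescribed by $B_0$. Row sums are now at most $5\rho$, so the scales remain admissible.

Under the uniform policy $z_o=-1/2$, and the new term contributes $-j\rho/4$ to $Q(v,\boldsymbol a)$. Let $U=\max_{v\ne o}|\lambda_vz_v|$, the maximum being over all other nodes. Then $U\le\rho/20+\rho/2+4\rho U$, so $U\le\rho$. The original terms of $\lambda_vf_v$ therefore have absolute value at most $\rho/20+4\rho^2<\rho/8$. The prescribed actions are thus strictly dominant.

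The first greedy iteration consequently enters $B_0$. It also makes agent 1 play $+1$ at $o$, permanently. From then on the new terms vanish, and Theorem 3 applies from $\boldsymbol\pi_1$. ∎

### C.3 Proof of Theorem 6

Take a polynomial-space machine that decides the language. We first make it change one bit at a time. Store two configurations $X,X'$ and a flag, and proceed as follows.

- If the flag is off and $X$ is halting, halt with its answer.
- If the flag is off and $X$ is not halting, flip the first bit of $X'$ that differs from the successor of $X$. If there is none, turn the flag on.
- If the flag is on, flip the first bit of $X$ that differs from $X'$. If there is none, turn the flag off.

The memory has polynomially many bits, say $m$. A polynomial-size circuit determines the next flip or the answer. No memory state repeats, so there are at most $2^m-1$ flips.

Take the prize and a path of $m$ switches, all pending, and attach $m$ leaves to the deepest switch. The positions of the leaves hold the memory. When a bit is to be flipped, fire its leaf if the leaf is pending. Otherwise, fire the deepest pending switch of the path. This makes the leaf pending and does not change the memory. The path allows $2^m-1$ firings, which suffices. On acceptance, fire the prize and halt. On rejection, halt.

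Parts 1 and 2 now follow from Theorem 3. The greedy update from a deterministic policy strictly improves whenever it changes the policy, so it stops at an NE. Its run can be simulated in polynomial space. This gives completeness. ∎

### C.4 Proof of Theorem 7

Start from the network of Appendix C.1. For each node $v$ and joint action $\boldsymbol a$, add $I=O(m)$ *trimming nodes* of scale $1$. Each scores $1/4$ at $(+1,+1)$, $-1/4$ at $(-1,-1)$ and $-3/4$ otherwise. If their values are $u_1,\dots,u_I$, add
$$\lambda_v^{-1}\sum_{j=1}^I\chi_ju_j,\qquad\chi_j=\frac{\gamma}{4800}\Big(\frac34\Big)^j,$$
to $f_v(\boldsymbol a;z)$. Row sums grow by at most $\gamma/400$, so Lemma 9 gives a game with $O(m^2)$ states. At every state $v^\circ$, lower the reward of all joint actions other than $(+1,+1)$ to $-1/2$.

Now perturb the rewards. Start with $(+1,+1)$ at every state $v^\circ$ and with an agreement at every trimming node. At these states each agent strictly prefers its current action, so no unilateral run changes them. Equation (2) then holds with a fixed error $\nu_{v,\boldsymbol a}$ added to $\lambda_vf_v(\boldsymbol a;z)$, where $|\nu_{v,\boldsymbol a}|\le2\sigma$. In particular, each $u_j$ has absolute value in $[0.2,0.3]$, and we may choose its sign.

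Fix an original node $v$ and a joint action $\boldsymbol a$. Put $\nu^1=\nu_{v,\boldsymbol a}$, so that $|\nu^1|\le\chi_1/2$. Choose the sign of $u_j$ opposite to that of $\nu^j$, and put $\nu^{j+1}=\nu^j+\chi_ju_j$. If $|\nu^j|\le\chi_j/2$, then
$$|\nu^{j+1}|\le0.3\chi_j\le\chi_{j+1}/2.$$
For a suitable $I=O(m)$, the final error is at most $\lambda_{\min}\xi$.

Every original score is therefore within $\xi$ of its formula, and Appendix B applies from any deterministic policy in $B_0$ with these choices. The bound $0.94$ in Appendix B.5 already allows for the perturbation of the prize reward. ∎

## Appendix D. Proof of Theorem 8

Steps 2 and 3 of Algorithm 1 ensure that $Q_{\boldsymbol\pi_k}(s,\boldsymbol\pi_{k+1}(s))\ge V_{\boldsymbol\pi_k}(s)$, with strict inequality where the policy changes. The policy improvement theorem gives
$$V_{\boldsymbol\pi_{k+1}}(s)\ge Q_{\boldsymbol\pi_k}(s,\boldsymbol\pi_{k+1}(s))\ge V_{\boldsymbol\pi_k}(s).\tag{10}$$
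No policy repeats, so the algorithm stops. At that point all regrets vanish.

We use the following theorem of Hansen et al. (2013): Howard's policy iteration solves an MDP with $|\mathcal S|$ states and $W$ state-action pairs in $O(W\ell)$ iterations.

A replacement in step 3 is strictly better than every stored action, so it always adds a new pair. An iteration that adds nothing is a Howard step in the MDP restricted to the stored pairs. Thus, while $W$ pairs are stored, the algorithm adds a pair or stops within $O(W\ell)$ iterations. This proves (a).

For (b), the memory holds $O(n|\mathcal S|)$ pairs, which gives the cost per iteration. Call the period between resets an *epoch*. By the preceding paragraph, an epoch lasts $O(n^2|\mathcal S|^2\ell)$ iterations.

Consider a completed epoch that starts at $\boldsymbol\pi$ and raises no state's value by more than $\varepsilon$. By (10), a pair $(s,\boldsymbol a)$ added in iteration $k$ satisfies
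$$V_{\boldsymbol\pi_k}(s)<Q_{\boldsymbol\pi_k}(s,\boldsymbol a)\le V_{\boldsymbol\pi_{k+1}}(s).$$
Throughout the epoch the values lie between $V_{\boldsymbol\pi}$ and $V_{\boldsymbol\pi}+\varepsilon$. Hence
$$|Q_{\boldsymbol\pi}(s,\boldsymbol a)-V_{\boldsymbol\pi}(s)|\le\varepsilon.\tag{11}$$

The first $H$ added pairs are distinct and are not used by $\boldsymbol\pi$. Each differs in one agent's action from an earlier stored pair. There are at most $A^{n|\mathcal S|}\le A^H$ choices of $\boldsymbol\pi$, and for each there are at most $((|\mathcal S|+H)nA)^H$ such sequences of pairs.

Fix one policy and one sequence, and condition on the rewards used by the policy. This determines $V_{\boldsymbol\pi}$. Inequality (11) then confines each of $H$ independent rewards to an interval of length $2\varepsilon$, which has probability at most $(2\varepsilon\phi)^H$. By a union bound, the probability that any such epoch exists is at most
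$$\big(6n^2|\mathcal S|A^2\phi\,\varepsilon\big)^H.$$
This is at most $p$ for $\varepsilon=p/(6n^2|\mathcal S|A^2\phi)$.

Outside this event, every completed epoch raises $\sum_sV(s)$ by more than $\varepsilon$. There are then at most $1+2|\mathcal S|/((1-\gamma)\varepsilon)$ epochs. Multiplying by the length of an epoch proves (b). ∎
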